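# A Short Proof of the Leakage Rates for Hiding Among Decoys

Claude

*Autonomous unpublished manuscript*

**Abstract**

A secret from a $d$-symbol alphabet can be concealed by shuffling it with $n-1$ decoys. Su, Cheng, and Wang proved that the optimal worst-case mutual information is $\Theta_d(n^{-1})$ for independent decoys, $\Theta_d(n^{-2})$ for correlated decoys chosen without seeing the secret, and $[\log(d/n)]_+$ for decoys that may depend on the secret. We give a short, self-contained proof of this theorem and of the corresponding rates for a fixed prior.

The main simplification concerns correlated decoys. We give each symbol three cells and arrange $n-1$ indistinguishable balls in the cells, with all arrangements equally likely. The analysis needs only the probabilities that one given cell, or two given cells, are empty. It replaces the original spectral construction and improves its stated bound from $O(d^4/n^2)$ to $9d^2/n^2$, which is optimal up to an absolute constant for $n\ge d$. The lower bounds of orders $n^{-1}$ and $n^{-2}$ both follow from one application of the Cauchy–Schwarz inequality.

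## 1 Introduction

Several security mechanisms let the adversary see a list that contains the secret, and rely on the other entries to conceal it.

**Honeywords.** A server keeps each password together with false ones, so that a stolen file does not identify the real password [JR13].

**Honey encryption.** An adversary who tries every key obtains the true plaintext among many plausible ones [JR14].

**Anonymous reporting.** A shuffler mixes one user's report with those of the other users, which then act as cover [BBGN19].

Su, Cheng, and Wang [SCW26] determined how much such a list must reveal, depending on how the decoys may be generated. This paper gives a simpler proof of their result.

### 1.1 The Model and the Four Classes of Decoys

We use the model of [SCW26]. Throughout, $d,n\ge2$ are integers, logarithms are natural, and $\Delta_d$ is the set of distributions on $[d]$. A message $M\sim P\in\Delta_d$ and decoys $Y_2,\dots,Y_n\in[d]$ are published in a uniformly random order. There are four classes of mechanisms, each contained in the next.

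1. **Canonical** (can): the decoys are i.i.d., and the decoy vector is independent of $M$.
2. **Heterogeneous** (het): $M,Y_2,\dots,Y_n$ are mutually independent.
3. **Message-oblivious** (obl): the decoy vector is independent of $M$.
4. **Message-dependent** (dep): no restriction is imposed.

Write $e_m$ for the $m$-th unit vector. The decoy histogram is $S=\sum_{i=2}^n e_{Y_i}$, and the published histogram is $T=e_M+S$. Given $T$, the published order is independent of $M$, so the leakage equals $I(M;T)$. For a class $\mathcal C$, the optimal leakages for a known and an unknown prior are

$$
L_{\mathcal C}(P,n)=\inf_{\mathsf A\in\mathcal C}I_P(M;T_{\mathsf A}),\qquad
\mathfrak L_{\mathcal C}(d,n)=\inf_{\mathsf A\in\mathcal C}\ \sup_{P\in\Delta_d}I_P(M;T_{\mathsf A}).
$$

By definition, $L_{\mathcal C}(P,n)\le\mathfrak L_{\mathcal C}(d,n)$.

### 1.2 Main Results

Let $v(P)=\max_{G\subseteq[d]}P(G)(1-P(G))$ and $[x]_+=\max\{x,0\}$.

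**Theorem 1.1** (Leakage rates)**.** *For all $d,n\ge2$ and all $P\in\Delta_d$, the following hold.*

*(a) For $\mathcal C\in\{\mathrm{can},\mathrm{het}\}$,*
$$
\frac{2v(P)}{n}\le L_{\mathcal C}(P,n)\le\mathfrak L_{\mathcal C}(d,n)\le\log\Big(1+\frac{d-1}{n}\Big).
$$

*(b) For message-oblivious mechanisms,*
$$
\frac{2v(P)}{n^2}\le L_{\mathrm{obl}}(P,n)\le\mathfrak L_{\mathrm{obl}}(d,n)\le\log\Big(1+\frac{(3d-1)^2}{n^2}\Big).
$$

*(c) For message-dependent mechanisms, $\mathfrak L_{\mathrm{dep}}(d,n)=[\log(d/n)]_+$, and this value is attained.*

A prior that is uniform on two symbols has $v(P)=1/4$. Hence

$$
\mathfrak L_{\mathrm{can}}(d,n)=\Theta_d(n^{-1}),\qquad
\mathfrak L_{\mathrm{het}}(d,n)=\Theta_d(n^{-1}),\qquad
\mathfrak L_{\mathrm{obl}}(d,n)=\Theta_d(n^{-2}).
$$

Together with (c), this is the main theorem of [SCW26], stated there in Section 1.2.1 and as Theorem B.1. Every non-degenerate prior (one that is not a point mass) has $v(P)>0$. The fixed-prior rates of [SCW26, Theorem 3.3 and Corollary 3.1] therefore follow as well.

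Section 4 shows that the upper bound in (b) has the right dependence on $d$. It also covers the two separations that [SCW26] proves for fixed $n$. That paper's results on encryption and its exact analysis of canonical mechanisms are separate from the rate theorem, and we do not revisit them.

### 1.3 Technical Overview

**Inserting a message as conditioning.** For each upper bound, we find a random histogram $U$ and events $A_1,\dots,A_d$ such that the output on input $m$ is distributed as $U$ given $A_m$. The leakage is small if observing $U$ hardly changes the probability of $A_m$.

**Three cells per symbol.** Add a ball to a given cell of a uniform arrangement of $n-1$ indistinguishable balls. The result is a uniform arrangement of $n$ balls, conditioned on that cell being occupied. With $3d$ cells, this condition fails with probability $O(d/n)$. If the observer sees only the total in each group of three cells, the leakage is at most the *square* of the odds of failure.

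This count replaces three steps of the original proof [SCW26, Lemmas 3.2 and 3.3, Theorem 3.4]. They are a bound on mutual information by pairwise Hellinger distances, an eigenvector identity for sine-squared noise, and the analysis of a product of such noises embedded in the simplex.

**One lower bound for both rates.** We view the leakage of a bit as a function of its bias and bound the second derivative by Cauchy–Schwarz. Both rates then come from the variance of a decoy count. The original proof uses Chebyshev's inequality, a ramp test function, and Pinsker's inequality for independent decoys, and a separate total-variation argument for correlated decoys [SCW26, Lemma 3.1, Theorems 3.1–3.3].

### 1.4 Related Work

**The decoy hierarchy.** The model, the histogram formulation, and the rates are due to [SCW26], which contains the only earlier proof we know. We keep its reduction of the lower bounds to a single count. The arguments in our Sections 3.2 and 3.4 are those of its Appendix B.9, rephrased in terms of conditioning. Our simplifications are in Sections 3.1 and 3.3.

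**Occupancy laws and dummy messages.** Uniform arrangements of indistinguishable balls are the classical Bose–Einstein statistics [Fel68, Section II.5]. Our decoy histogram has the Pólya, or Dirichlet-multinomial, law with all parameters equal to three. Equivalently, it consists of i.i.d. negative binomial counts conditioned on their sum.

Ghazi, Kumar, Manurangsi, and Pagh [GKMP20] showed that negative binomial noise needs fewer dummy messages than Poisson noise in shuffled differential privacy, improving a factor $\varepsilon^{-2}$ to $\varepsilon^{-1}$. That is the same gain from large variance, in a model where the number of dummies is not fixed. Sine-squared noise, as used in [SCW26], appears in continuous form in the work of Farokhi and Sandberg [FS19].

**Information inequalities.** Lemma 2.1 combines two textbook facts: the reference-measure bound on mutual information and the inequality $D_{\mathrm{KL}}\le\log(1+\chi^2)$ [PW25]. Lemma 3.1 integrates the Cramér–Rao inequality along a mixture path. Nishiyama [Nis19] and Nishiyama and Sason [NS20] used this method to bound relative entropy in terms of means and variances. We prove both lemmas directly.

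### 1.5 Paper Organization

Sections 2 and 3 contain the entire proof of Theorem 1.1. Section 4 states three complementary results, which are proved in Appendix A and are not needed for that theorem. Section 5 concludes.

## 2 Likelihood Ratios of Conditioned Histograms

Let $W_m$ denote the law of the published histogram on input $m$. All three upper bounds use the following lemma.

**Lemma 2.1** (Leakage under conditioning)**.** *Let $U$ be a random histogram of $n$ symbols, and let $A_1,\dots,A_d$ be events of positive probability on the same probability space. If $W_m=\mathrm{Law}(U\mid A_m)$ for every $m$, then for every prior,*

$$
I(M;T)\le\max_m\ \log\left(1+\frac{\mathrm{Var}\big(\Pr[A_m\mid U]\big)}{\Pr[A_m]^2}\right).
$$

*Proof.* Let $R=\mathrm{Law}(U)$. By Bayes' rule, the likelihood ratio $\rho_m=W_m/R$ is $\rho_m(t)=\Pr[A_m\mid U=t]/\Pr[A_m]$. It has mean one under $R$, so Jensen's inequality gives

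$$
D_{\mathrm{KL}}(W_m\|R)\le\log\mathbb E_{W_m}[\rho_m]=\log\mathbb E_R[\rho_m^2]=\log(1+\mathrm{Var}_R\,\rho_m).
$$

The claim follows because $I(M;T)=\sum_mP(m)D_{\mathrm{KL}}(W_m\|R)-D_{\mathrm{KL}}(\mathrm{Law}(T)\|R)$. □

## 3 Leakage Rates in the Decoy Hierarchy

### 3.1 Lower Bounds for Independent and Correlated Decoys

We first bound how well additive noise of a given variance can hide one bit.

**Lemma 3.1** (Leakage of a noisy bit)**.** *Let $X$ be an integer-valued random variable with finite support, and let $B\sim\mathrm{Bern}(p)$ be independent of $X$. Then*

$$
I(B;X+B)\ge\frac{2p(1-p)}{4\,\mathrm{Var}(X)+1}.
$$

*Proof.* The mass function of $X+B$ is $w_p=w_0+p\delta$, where $\delta=w_1-w_0$. The function

$$
J(p):=I(B;X+B)=H(w_p)-H(X)
$$

is continuous on $[0,1]$ and vanishes at both endpoints. For $0<p<1$ we have $-J''(p)=\sum_j\delta(j)^2/w_p(j)$, where the sum is over the support of $w_p$.

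Put $\mu=\mathbb E[X+B]$ and $V=\mathrm{Var}(X)+1/4$. Since $\sum_j\delta(j)=0$ and $\sum_jj\,\delta(j)=1$, Cauchy–Schwarz gives

$$
1=\Big(\sum_j(j-\mu)\,\delta(j)\Big)^2\le\mathrm{Var}(X+B)\sum_j\frac{\delta(j)^2}{w_p(j)}\le-VJ''(p).
$$

Thus $J(p)-p(1-p)/(2V)$ is concave and vanishes at $0$ and $1$, so it is nonnegative. □

*Proof of the lower bounds in Theorem 1.1(a) and (b).* Choose $G\subseteq[d]$ attaining $v(P)$. Let $B=\mathbf 1_{\{M\in G\}}$, and let $X$ be the number of decoys in $G$. Then $X$ is independent of $B$, and $X+B$ is a function of $T$. By data processing and Lemma 3.1,

$$
I(M;T)\ge\frac{2v(P)}{4\,\mathrm{Var}(X)+1}.
$$

For independent decoys, $X$ is a sum of $n-1$ independent bits, so the denominator is at most $n$. For any message-oblivious decoys, $0\le X\le n-1$, so the denominator is at most $(n-1)^2+1\le n^2$. □

### 3.2 Upper Bound for Independent Decoys

*Proof of the upper bound in Theorem 1.1(a).* Use i.i.d. uniform decoys. Let $U$ be the histogram of $n$ independent uniform symbols, and let $A_m$ be the event that the first of them is $m$. Then $W_m=\mathrm{Law}(U\mid A_m)$ and $\Pr[A_m]=1/d$. By symmetry, $\Pr[A_m\mid U]=U_m/n$, which has variance $(d-1)/(nd^2)$. Lemma 2.1 gives the bound. □

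### 3.3 Upper Bound for Correlated Decoys

An *arrangement* of $r$ balls in a set of cells assigns a nonnegative integer to each cell, with total $r$. There are $\binom{r+k}{k}$ arrangements in $k+1$ cells.

**Construction (Three cells per symbol).** Form a table of cells with $d$ rows and three columns. Independently of $M$, choose an arrangement of $n-1$ balls in the table, uniformly among all arrangements. Each ball in row $m$ contributes one decoy equal to $m$.

This mechanism is message-oblivious and does not use the prior. Its analysis rests on the following count.

**Lemma 3.2** (Empty cells)**.** *In a uniform arrangement of $r\ge0$ balls in $k+1\ge3$ cells, let $\alpha$ be the probability that a given cell is empty, and let $\beta$ be the probability that two given cells are both empty. Then*

$$
\alpha=\frac{k}{r+k},\qquad\frac{\alpha^2}{2}\le\beta\le\alpha^2.
$$

*Proof.* Deleting the empty cells gives $\alpha=\binom{r+k-1}{k-1}\big/\binom{r+k}{k}=\frac{k}{r+k}$ and $\beta=\alpha\cdot\frac{k-1}{r+k-1}$. Since $k\ge2$, the last fraction lies between $\alpha/2$ and $\alpha$. □

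We apply the lemma once to a single row and once to the whole table.

*Proof of the upper bound in Theorem 1.1(b).* Take a uniform arrangement of $n$ balls in the table, and let $U$ be its vector of row sums. Fix $m$. Let $E_1$ and $E_2$ be the events that the first and the second cell of row $m$, respectively, are empty. Let $A_m$ be the complement of $E_1$.

Adding a ball to the first cell of row $m$ is a bijection from the arrangements of $n-1$ balls onto $A_m$. Therefore $W_m=\mathrm{Law}(U\mid A_m)$.

Given $U$, row $m$ is a uniform arrangement of $U_m$ balls in three cells. Lemma 3.2, applied first to this row and then to the table, gives

$$
\mathbb E\big[\Pr[E_1\mid U]^2\big]\le2\,\mathbb E\big[\Pr[E_1\cap E_2\mid U]\big]=2\Pr[E_1\cap E_2]\le2\Pr[E_1]^2. \tag{1}
$$

Hence $\mathrm{Var}(\Pr[A_m\mid U])=\mathrm{Var}(\Pr[E_1\mid U])\le\Pr[E_1]^2$. Lemma 3.2 also gives $\Pr[E_1]/\Pr[A_m]=(3d-1)/n$. The bound now follows from Lemma 2.1. □

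**Interpretation.** The first inequality in (1) explains the number three. A row must be able to hold all its balls while two of its cells are empty.

### 3.4 Exact Leakage for Message-Dependent Decoys

*Proof of Theorem 1.1(c).* The message is one of the $n$ published symbols, so $H(M\mid T)\le\log n$. Under the uniform prior, every mechanism therefore leaks at least $[\log(d/n)]_+$.

If $n\ge d$, always publish the same histogram, chosen to contain every symbol. This leaks nothing.

If $n<d$, publish a uniformly random $n$-subset of $[d]$ containing the message. Lemma 2.1 applies with $U$ the indicator vector of a uniform $n$-subset and $A_m=\{U_m=1\}$. Here $\Pr[A_m\mid U]=U_m\sim\mathrm{Bern}(n/d)$, so the resulting bound is $\log(d/n)$. □

This completes the proof of Theorem 1.1.

## 4 Alphabet Size and Further Separations

The three-cell construction has optimal order even when the alphabet grows with $n$.

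**Proposition 4.1** (Dependence on the alphabet size)**.** *For all $n\ge d\ge2$,*

$$
\frac{d^2}{72n^2}\le\mathfrak L_{\mathrm{obl}}(d,n)\le\frac{9d^2}{n^2}.
$$

The next statement is the strict separation in [SCW26, Theorem 3.1]. For supports larger than $n$, the original proof relies on the optimal channels of Khouzani and Malacaria [KM16] and on their equality conditions. We instead improve any message-oblivious mechanism directly, by merging two of its outputs.

**Proposition 4.2** (Dependence on the message always helps)**.** *For every non-degenerate $P$ and every $n\ge2$, we have $L_{\mathrm{dep}}(P,n)<L_{\mathrm{obl}}(P,n)$.*

The last statement is [SCW26, Theorem 3.5], with an $O(p)$ error term. We include it for completeness. Its proof follows the original in outline and uses the same decoy parameters.

**Proposition 4.3** (An unbounded gain from heterogeneity)**.** *Let $P_p=\mathrm{Bern}(p)$ and $\lambda=\log(1/p)$. As $p\to0$,*

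$$
L_{\mathrm{can}}(P_p,3)=\tfrac12\,p\log\lambda+O(p),\qquad L_{\mathrm{het}}(P_p,3)\le p\log\log\lambda+O(p).
$$

*In particular, $L_{\mathrm{het}}(P_p,3)/L_{\mathrm{can}}(P_p,3)\to0$.*

## 5 Conclusion

A decoy count has variance $O(n)$ under independence and $O(n^2)$ in general, and Lemma 3.1 turns these two facts into the two lower bounds. Conditioned occupancy laws supply the matching upper bounds. For correlated decoys, a uniform arrangement with three cells per symbol attains the optimal order $d^2/n^2$ for all $n\ge d$. We have not determined the best constant in this rate.

## References

[BBGN19] Borja Balle, James Bell, Adrià Gascón, and Kobbi Nissim. The privacy blanket of the shuffle model. In *CRYPTO 2019*, pages 638–667, 2019.

[Fel68] William Feller. *An Introduction to Probability Theory and Its Applications*, volume I. Wiley, third edition, 1968.

[FS19] Farhad Farokhi and Henrik Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica*, 99:275–288, 2019.

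[GKMP20] Badih Ghazi, Ravi Kumar, Pasin Manurangsi, and Rasmus Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. In *ICML 2020*. Full version: arXiv:2106.04247.

[JR13] Ari Juels and Ronald L. Rivest. Honeywords: Making password-cracking detectable. In *ACM CCS 2013*, pages 145–160, 2013.

[JR14] Ari Juels and Thomas Ristenpart. Honey encryption: Security beyond the brute-force bound. In *EUROCRYPT 2014*, pages 293–310, 2014.

[KM16] M.H.R. Khouzani and Pasquale Malacaria. Relative perfect secrecy: Universally optimal strategies and channel design. In *IEEE CSF 2016*, pages 61–76, 2016.

[Nis19] Tomohiro Nishiyama. A new lower bound for Kullback-Leibler divergence based on Hammersley-Chapman-Robbins bound. arXiv:1907.00288, 2019.

[NS20] Tomohiro Nishiyama and Igal Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5):563, 2020.

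[PW25] Yury Polyanskiy and Yihong Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[SCW26] Pengcheng Su, Haibo Cheng, and Ping Wang. The information-theoretic limits of hiding among decoys in the shuffle model. Cryptology ePrint Archive, Paper 2026/667, revised version.

## A Missing Proofs in Section 4

### A.1 Proof of Proposition 4.1

*Proof.* The upper bound follows from Theorem 1.1(b).

For the lower bound, fix a message-oblivious mechanism. Let $M$ and $M'$ be uniform on $[d]$, with $M,M',S$ independent. Put $K=\lceil2n/d\rceil\le3n/d$ and $f(m,t)=\min\{t_m,K\}/K\in[0,1]$. The pairs $(M,S)$ and $(M',S)$ have the same law, so

$$
\mathbb Ef(M,T)=\mathbb Ef(M,S)+\frac{\Pr[S_M<K]}{K},\qquad
\mathbb Ef(M',T)=\mathbb Ef(M,S)+\frac{\Pr[S_M<K]}{dK}.
$$

Since $\mathbb E[S_M]=(n-1)/d$, Markov's inequality gives $\Pr[S_M<K]\ge1/2$. The laws of $(M,T)$ and $(M',T)$ are thus at total variation distance at least $(1-1/d)/(2K)\ge1/(4K)$. By Pinsker's inequality $D_{\mathrm{KL}}\ge2D_{\mathrm{TV}}^2$,

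$$
I(M;T)=D_{\mathrm{KL}}\big(\mathrm{Law}(M,T)\,\|\,\mathrm{Law}(M',T)\big)\ge\frac1{8K^2}\ge\frac{d^2}{72n^2}.\qquad\square
$$

### A.2 Proof of Proposition 4.2

*Proof.* Replacing every decoy outside $\mathrm{supp}(P)$ by a fixed symbol of the support is a post-processing that preserves each class. We may therefore assume that $P$ has full support. The possible laws of $S$ form a compact simplex on which the leakage is continuous, so an optimal message-oblivious mechanism exists. Fix one.

Choose $s\in\mathrm{supp}(S)$ and $a\in[d]$ to maximize $s_a$. Since $n\ge2$, we have $s_a\ge1$. Take any $b\ne a$, and set $t=s+e_a$ and $t'=s+e_b$. Both outputs have positive probability. By maximality of $s_a$, the output $t$ forces $M=a$, whereas $\Pr[M=b\mid T=t']>0$. Their posteriors therefore differ.

Let $T'$ equal $t'$ when $T=t$, and equal $T$ otherwise. Because $t'_a\ge1$, the histogram $T'$ always contains $M$, so it is the output of a message-dependent mechanism. By strict concavity of entropy, merging two outputs with different posteriors gives $H(M\mid T')>H(M\mid T)$. Hence

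$$
L_{\mathrm{dep}}(P,n)\le I(M;T')<I(M;T)=L_{\mathrm{obl}}(P,n).\qquad\square
$$

### A.3 Proof of Proposition 4.3

*Proof.* Take the alphabet to be $\{0,1\}$, and let $p$ be small. Let $X$ be the number of decoys equal to $1$, with $s_j=\Pr[X=j]$. The output is equivalent to $X+M$. Its law is $w=(1-p)w_0+pw_1$, where $w_0(j)=s_j$ and $w_1(j)=s_{j-1}$. Thus

$$
I(M;T)=(1-p)D_{\mathrm{KL}}(w_0\|w)+pD_{\mathrm{KL}}(w_1\|w).
$$

The first term lies in $[0,p]$ because $w\ge(1-p)w_0$. The second equals $p(F-H(X))$, where

$$
F=\sum_{j:\,s_j>0}s_j\log\frac1{w(j+1)}.
$$

Hence $I(M;T)=pF+O(p)$, uniformly over the law of $X$.

*Upper bounds.* Suppose $s_1,s_2>0$. From $w(1)\ge s_1/2$, $w(2)\ge s_2/2$, and $w(3)=ps_2$, we obtain

$$
F\le\log\frac1{s_1}+s_1\log\frac1{s_2}+s_2\lambda+O(1).
$$

Two i.i.d. $\mathrm{Bern}(\lambda^{-1/2})$ decoys have $s_1=\Theta(\lambda^{-1/2})$ and $s_2=1/\lambda$. This gives $F\le\frac12\log\lambda+O(1)$.

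Independent decoys with parameters $1/\lambda$ and $1/\log\lambda$ have $s_1=\Theta(1/\log\lambda)$ and $s_2=1/(\lambda\log\lambda)$. This gives $F\le\log\log\lambda+O(1)$.

*Canonical lower bound.* Consider i.i.d. $\mathrm{Bern}(q)$ decoys, and put $x=q\sqrt\lambda$. Since $p\le\lambda^{-1/2}$,

$$
w(1)\le2q+p\le(2x+1)\lambda^{-1/2}\le e^{2x}\lambda^{-1/2}.
$$

Also $w(3)\le p$. Drop the nonnegative term $j=1$ from $F$. Using $(1-q)^2\ge1-2q$ and $0\le\log\lambda\le\sqrt\lambda$, we get

$$
F\ge(1-q)^2\big(\tfrac12\log\lambda-2x\big)+x^2\ge\tfrac12\log\lambda-3x+x^2\ge\tfrac12\log\lambda-\tfrac94.
$$

This holds for every $q\in[0,1]$, which completes the proof. □
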